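# Solvability and approximation of the Signorini–Coulomb inequality in plane anisotropic elasticity with arbitrarily large friction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Static contact with Coulomb friction between a linearly elastic body and a rigid obstacle is governed by a variational inequality whose nondifferentiable term depends on the solution. For anisotropic bodies, solutions have been known to exist only below a critical friction coefficient. We prove that no such restriction is needed in plane elasticity. We assume that the body is clamped on part of its boundary, the loads are square integrable, the contact boundary is of class $C^3$ with a Lipschitz normal, the moduli are locally Lipschitz near it, and the gap is locally in $H^{3/2}$. Then a solution exists for every bounded measurable friction coefficient. Its contact pressure is a function, locally integrable to a power greater than one, and the contact and friction laws hold almost everywhere. The solution is a strong limit of solutions of a new auxiliary problem, in which the penalty is supplemented by a tangential derivative of the penetration. For three-component displacements depending on two variables, the same conclusions hold under an explicit ellipticity condition.

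**MSC:** 47J20; 49J40; 74M10; 74M15

**Keywords:** Variational inequality; Signorini problem; Coulomb friction; Anisotropic elasticity; Auxiliary problem; Stroh matrix; Hardy space

## 1 Introduction

Many variational inequalities contain a convex term that depends on the unknown solution. In 2020, Gao–Wang–Zhao [5] studied inequalities of the form

$$\langle N(Eu,Fu),\eta(v,u)\rangle+b(gu,v)-b(gu,u)\ge 0,\quad \forall v\in D. \tag{1.1}$$

They handle the dependence of $b$ on $u$ by a contraction argument, which requires $b$ to be small compared with the constant of strong monotonicity. The basic example of such a term is the work of Coulomb friction. There, smallness becomes a restriction on the friction coefficient, and one wants to know whether it is necessary.

In 1972, Duvaut–Lions [3] formulated the Signorini problem with Coulomb friction and left its solvability open. In 1980, Nečas–Jarušek–Haslinger [10] proved existence for a strip with small friction. Jarušek [7] treated more general bodies, and Eck–Jarušek [4] enlarged the admissible range of coefficients by a penalty method. Recently, Ballard–Iurlano [1] studied the plane problem by means of Leray–Lions operators. They obtained existence for every friction coefficient when the material is isotropic, and below a critical coefficient when it is anisotropic. They present this restriction as optimal, because the steady sliding problem for an anisotropic half-plane can have no solution when it is violated. In steady sliding, however, the direction of slip is prescribed and sticking is excluded. Their example therefore does not decide whether the static problem can fail to have a solution.

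We show that, for a sufficiently regular boundary, moduli and gap, it cannot. Under assumptions (a1)–(a4) below, *the plane Signorini–Coulomb problem is solvable for every anisotropic material and every bounded friction coefficient* (Theorem 5.2). This follows from a more general result (Theorem 5.1), in which the sliding boundary conditions need only be elliptic, rather than coercive. In plane elasticity they are always elliptic. We do not treat general three-dimensional bodies or gaps that are merely in $H^{1/2}$.

The main new ingredient is the auxiliary problem of Section 4. It contains a term of highest order that is negligible in the energy estimate and disappears in the limit. This term confines a certain analytic function, up to a controlled error, to a sector of opening less than $\pi$. A uniform $L^r$ bound for the pressure follows.

Several other ingredients are classical. The boundary analysis rests on the Stroh formalism and the surface impedance matrix [9, 12], and reduction to the boundary is also central in [1]. Our one-sided estimate is in the spirit of Lewy–Stampacchia [8]. The sector lemma uses the subharmonic function method familiar from [11].

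## 2 Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma_D$ and $\Gamma$ be disjoint, nonempty, relatively open subsets of $\partial\Omega$, and assume that the relative boundary of $\Gamma$ is finite.

Displacements take values in $\mathbb R^m$, where $m=2$ (plane elasticity) or $m=3$ (generalized plane strain). Put
$$e(u)_{il}=\tfrac12(\partial_iu_l+\partial_lu_i),\quad 1\le i,l\le m,\qquad \partial_3=0,\qquad \sigma(u)=\mathcal C e(u).$$
Here $\mathcal C(x)$ is a symmetric linear map on symmetric $m\times m$ matrices, bounded and measurable in $x$ and uniformly positive definite. Let
$$V=\{v\in H^1(\Omega;\mathbb R^m):v=0\text{ on }\Gamma_D\},\qquad a(u,v)=\int_\Omega\sigma(u):e(v).$$
By Korn's inequality, $a$ is coercive on $V$.

We regard the outer unit normal $n$ as a vector in $\mathbb R^m$ and write $v_n=v\cdot n$, $v_T=v-v_nn$. Fix a unit tangent $t$ on $\Gamma$. A prime denotes differentiation with respect to the corresponding arc length. The dot product is bilinear, also for complex vectors.

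The following assumptions are in force throughout.

**(a1)** $\Gamma$ is of class $C^3$, $n$ is Lipschitz on $\Gamma$, and $\mathcal C$ is Lipschitz near each point of $\Gamma$.

**(a2)** $\ell(v)=\int_\Omega f\cdot v+\int_{\partial\Omega\setminus\Gamma}f_N\cdot v$, where $f$ and $f_N$ are square integrable.

**(a3)** $z\in V$ and $z_n\in H^{3/2}_{\rm loc}(\Gamma)$.

**(a4)** $\mu:\Gamma\to[0,\bar\mu]$ is measurable, where $\bar\mu<\infty$.

The function $z_n$ is the initial gap, slip is measured from $z_T$, and $\mu$ is the friction coefficient.

The *Signorini–Coulomb problem* is to find $u\in V$, a pressure $p\in L^1_{\rm loc}(\Gamma)$ and a field $q\in L^1_{\rm loc}(\Gamma;\mathbb R^m)$ with $q\cdot n=0$, such that

$$a(u,v)+\int_\Gamma(pn+q)\cdot v=\ell(v),\quad\forall v\in V, \tag{2.1}$$

the integral converging absolutely, and such that, almost everywhere on $\Gamma$,

$$\begin{gathered}u_n\le z_n,\qquad p\ge0,\qquad p(u_n-z_n)=0,\\ |q|\le\mu p,\qquad q\cdot(u-z)_T=\mu p\,|(u-z)_T|.\end{gathered} \tag{2.2}$$

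Let $D=\{v\in V:v_n\le z_n\text{ on }\Gamma\}$. Testing (2.1) with $v-u$ shows that a solution satisfies

$$a(u,v-u)-\ell(v-u)+b(u,v)-b(u,u)\ge0,\quad\forall v\in D, \tag{2.3}$$

where $b(u,v)=\int_\Gamma\mu p\,|(v-z)_T|$ and $p=-\sigma(u)n\cdot n$. This is the inequality of Duvaut–Lions, and it has the form (1.1).

**Special cases:**

(A) If $z_T=0$, we obtain the classical static problem.

(B) If $z_T$ is the tangential displacement at the preceding time, we obtain one step of the time-discretized quasistatic problem. No additional regularity of $z_T$ is required, so the steps can be iterated.

(C) Finitely many points may be removed from $\Gamma$. Hence the gap may have finitely many corners, and the moduli may jump at finitely many points of the contact boundary.

We identify short arcs of $\Gamma$, by arc length, with intervals of $\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T$, let $\Lambda$, $\mathcal H$ and $\mathcal S$ be the Fourier multipliers with symbols $|l|$, $-i\operatorname{sgn}l$ and $1_{\{l<0\}}$, respectively. Thus
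$$\Lambda v=\mathcal Hv',\qquad \mathcal S(v+i\mathcal Hv)=0.$$
Put $[v]^2=\langle\Lambda v,v\rangle$ and $\|v\|_{1/2}^2=\|v\|_{L^2}^2+[v]^2$.

We use three standard facts. Functions in $H^1(\mathbb T)$ are multipliers of $H^{\pm1/2}(\mathbb T)$. The space $H^{1/2}$ embeds compactly in $L^r$ for every finite $r$. Composition with a Lipschitz function vanishing at zero is bounded and weakly sequentially continuous on real $H^{1/2}$.

**Lemma 2.1** *For real $y\in H^{1/2}(\mathbb T)$ and $\kappa\in H^1(\mathbb T)$,*
$$\langle\Lambda y,y^+\rangle\ge[y^+]^2,\qquad \langle(\kappa y)',y^+\rangle=\frac12\int\kappa'(y^+)^2.$$

*Proof* The form $\langle\Lambda y,v\rangle$ is the double integral of $(y(s)-y(\tilde s))(v(s)-v(\tilde s))$ against a positive kernel. This gives the inequality. The identity follows by integration by parts when $y$ is smooth. It extends by density, since $y_j\to y$ in $H^{1/2}$ implies $(\kappa y_j)'\to(\kappa y)'$ in $H^{-1/2}$ and $y_j^+\rightharpoonup y^+$ in $H^{1/2}$. □

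**Lemma 2.2** (Calderón's commutator theorem, [2]) *If $A$ is Lipschitz on $\mathbb T$, then $[\mathcal S,A]=\mathcal SA-A\mathcal S$ maps $L^2$ into $H^1$, with norm at most $C\|A\|_{W^{1,\infty}}$. By duality and interpolation, it also maps $H^{-1/2}$ boundedly into $H^{1/2}$.*

**Lemma 2.3** *Let $\Sigma\subset\mathbb C$ be a closed sector with vertex $0$ and opening less than $\pi$. There are $r\in(1,2)$ and $C$ such that every $X\in L^2(\mathbb T)$ satisfies*
$$\|X\|_{L^r}\le C\Big(\|\operatorname{dist}(X,\Sigma)\|_{L^2}+\|\mathcal SX\|_{L^2}+\Big|\int X\Big|\Big).$$

*Proof* After a rotation, $\Sigma=\{|\arg\zeta|\le\omega\}$ with $\omega<\pi/2$. Choose $r\in(1,2)$ with $r\omega<\pi/2$ and put
$$\Psi(\zeta)=-|\zeta|^r\cos\big(\min\{r|\arg\zeta|,\pi\}\big),\qquad|\arg\zeta|\le\pi.$$
This function is of class $C^1$, harmonic where $|\arg\zeta|<\pi/r$, and equal to $|\zeta|^r$ elsewhere. Hence it is subharmonic. It is negative on $\Sigma\setminus\{0\}$, so homogeneity gives $\delta>0$ and $C$ with
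$$\Psi(\zeta)\le-\delta|\zeta|^r+C\operatorname{dist}(\zeta,\Sigma)^r.$$
The function $F=X-\mathcal SX$ is the boundary value of a function in the Hardy space of the disc. Its value $F_0$ at the centre is the mean of $X$. Therefore
$$-2\pi|F_0|^r\le2\pi\Psi(F_0)\le\int\Psi(F)\le-\delta\int|F|^r+C\int\operatorname{dist}(F,\Sigma)^r.$$
Since $\operatorname{dist}(F,\Sigma)\le\operatorname{dist}(X,\Sigma)+|\mathcal SX|$, the assertion follows. □

## 3 A boundary relation for the elasticity system

This section shows that a certain combination of the traction and the tangential derivative of the displacement is analytic up to a smoother remainder.

Near a point of $\Gamma$, use the coordinates $(s,\rho)\mapsto x(s)-\rho n(s)$, where $s$ is arc length. Their Jacobian is $J=1-\rho\,n'\cdot t$, and
$$\nabla u=J^{-1}\partial_su\otimes t-\partial_\rho u\otimes n,\qquad J\operatorname{div}\sigma=\partial_s(\sigma t)-\partial_\rho(J\sigma n).$$
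With $\odot$ denoting the symmetrized tensor product, define $m\times m$ matrices by
$$Q\zeta=\mathcal C(\zeta\odot t)t,\qquad R\zeta=-\mathcal C(\zeta\odot n)t,\qquad T\zeta=\mathcal C(\zeta\odot n)n.$$
Then $T$ is positive definite, and
$$\sigma t=J^{-1}Q\partial_su+R\partial_\rho u,\qquad-\sigma n=J^{-1}R^{\top}\partial_su+T\partial_\rho u.$$
If $-\operatorname{div}\sigma(u)=f$, the vector $Y=(\partial_su,-J\sigma(u)n)$ therefore satisfies

$$\partial_\rho Y=\partial_s(J^{-1}NY)-(0,Jf),\qquad N=\begin{pmatrix}-T^{-1}R^\top&T^{-1}\\RT^{-1}R^\top-Q&-RT^{-1}\end{pmatrix}. \tag{3.1}$$

The matrix $N$ is the Stroh matrix. The next lemma belongs to the theory of surface waves (see [9, 12]). We include its proof.

**Lemma 3.1** *The matrix $N$ has no real eigenvalue. Let $\mathcal E_\pm$ be its spectral subspaces for the upper and lower half-planes.*

(a) *On $\Gamma$ there is a locally Lipschitz field $M$ of Hermitian positive definite matrices such that*
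$$\mathcal E_+=\{(-iM\zeta,\zeta):\zeta\in\mathbb C^m\},\qquad\mathcal E_-=\{(i\overline M\zeta,\zeta):\zeta\in\mathbb C^m\}.$$

(b) *If $m=2$, then $M(x)$ is not a real matrix at any $x\in\Gamma$.*

*Proof* Suppose that $N(\zeta,\tilde\zeta)=\omega(\zeta,\tilde\zeta)$, with all quantities real. Then
$$\tilde\zeta=(R^\top+\omega T)\zeta,\qquad \big(Q+\omega(R+R^\top)+\omega^2T\big)\zeta=0.$$
Multiplying the second equation by $\zeta$ and using the positivity of $\mathcal C$ gives $\zeta\odot(t-\omega n)=0$. Hence $\zeta=\tilde\zeta=0$. Since $N$ is real, $\mathcal E_-=\overline{\mathcal E_+}$ and both spaces have dimension $m$.

(a) Freeze $\mathcal C,t,n$ at a point of $\Gamma$, and consider the half-plane $\rho>0$ with $J=1$ and $f=0$. By (3.1), solutions of the form $u=e^{is}v(\rho)$ correspond bijectively to $Y=e^{is}e^{i\rho N}Y_0$. They decay as $\rho\to\infty$ exactly when $Y_0\in\mathcal E_+$. For two decaying solutions,
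$$\int_0^\infty\sigma(u):\overline{e(\tilde u)}\,d\rho=\big(\sigma(u)n\cdot\overline{\tilde u}\big)\big|_{\rho=0}.$$
The left side is a positive definite Hermitian form, since a nonzero rigid motion does not decay. Consequently the boundary traction determines a decaying solution, and $u=M\sigma(u)n$ at $\rho=0$ with $M$ Hermitian positive definite. As $Y=(iu,-\sigma(u)n)$, the formulas follow. The spectral projections depend smoothly on $N$, so $M$ is locally Lipschitz.

(b) Use the frame $\mathbf e_1=t$, $\mathbf e_2=-n$, and take the decaying solution with $v(0)=\mathbf e_2$. The equilibrium equation gives
$$\partial_2(\sigma:\bar e)=2\operatorname{Re}\operatorname{div}(\sigma\,\partial_2\bar u)=2\partial_2\operatorname{Re}(\sigma\mathbf e_2\cdot\partial_2\bar u).$$
Hence $\sigma:\bar e=2\operatorname{Re}(\sigma\mathbf e_2\cdot\partial_2\bar u)$. At the origin $e_{11}=0$ and $\partial_1\bar u_2=-i$, so that
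$$\sigma:\bar e=\sigma\mathbf e_2\cdot\partial_2\bar u-i\sigma_{12}.$$
Together these identities give $\sigma:\bar e=2\operatorname{Im}\sigma_{12}$ at the origin. If $M$ were real, then $\sigma n=M^{-1}\mathbf e_2$ would be real there. It would follow that $\sigma:\bar e=0$, hence $\sigma=0$, contradicting $M^{-1}\mathbf e_2\ne0$. □

**Definition 3.1** Define $\alpha>0$ and real vectors $\beta,\gamma$ orthogonal to $n$ by
$$Mn=\alpha n+\beta+i\gamma.$$
We say that *sliding is elliptic* if

$$\bar\mu\,\min_{c\in\mathbb R}|\beta(x)-c\gamma(x)|<\alpha(x),\quad\forall x\in\Gamma. \tag{3.2}$$

**Remark 3.1** Condition (3.2) is equivalent to
$$\alpha+(\beta+i\gamma)\cdot\xi\ne0\quad\text{for all real }\xi\perp n\text{ with }|\xi|\le\bar\mu.$$
It says that no nonzero decaying half-plane wave satisfies $u_n=0$ and $q=p\xi$. Coercivity of these sliding problems requires the real part of the same expression to be positive, that is, $\bar\mu|\beta|<\alpha$.

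**Theorem 3.1** *Every $x_0\in\Gamma$ lies in an open arc $I\Subset\Gamma$ with the following property. For each $\chi\in C_c^\infty(I)$ there is $C$ such that, whenever $u\in H^1(\Omega;\mathbb R^m)$ and $-\operatorname{div}\sigma(u)=f\in L^2$, the reaction $\tau=-\sigma(u)n$ satisfies*
$$\big\|\mathcal S\big(\chi(Mn\cdot\tau+i\,n\cdot u')\big)\big\|_{1/2}\le C\big(\|u\|_{H^1}+\|f\|_{L^2}\big).$$

*Proof* By homogeneity, assume that $\|u\|_{H^1}+\|f\|_{L^2}\le1$. Let $\Pi$ be the projection onto $\mathcal E_+$ along $\mathcal E_-$, and put
$$A=J^{-1}N\Pi+i(\mathrm{Id}-\Pi).$$
Both matrices are Lipschitz near $x_0$, and the spectrum of $A$ lies in the open upper half-plane. By Lyapunov's theorem and continuity, there are a constant Hermitian positive definite matrix $B$ and $\delta>0$ such that

$$\operatorname{Im}(BA\zeta\cdot\bar\zeta)\ge\delta|\zeta|^2,\quad\forall\zeta\in\mathbb C^{2m}, \tag{3.3}$$

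near $x_0$. Choose a small coordinate rectangle $I\times[0,\rho_0]$ in this neighbourhood. By taking convex combinations with $A(x_0)$ outside the rectangle, extend $A$ to a bounded Lipschitz function on $\mathbb T\times[0,\infty)$ satisfying (3.3).

Let $\chi_0(\rho)$ be a smooth cutoff with $\chi_0(0)=1$ and support in $[0,\rho_0)$. Set $W=\chi\chi_0\Pi Y$. Since $\Pi$ commutes with $N$, (3.1) gives
$$\partial_\rho W=\partial_s(AW)+G,\qquad\|W\|_{L^2}+\|G\|_{L^2}\le C.$$
The trace $W(0)=\chi\Pi(u',\tau)$ is bounded in $H^{-1/2}$. By Lemma 2.2, $\mathcal SW$ satisfies an equation of the same form, with $G$ replaced by $\mathcal SG+\partial_s[\mathcal S,A]W$, which is bounded in $L^2$.

Let $W_h$ be a mollification of $\mathcal SW$ in the variable $s$. Friedrichs' commutator lemma yields
$$\partial_\rho W_h=A\partial_sW_h+G_h,\qquad\|G_h\|_{L^2}\le C,$$
uniformly in $h$. Since $W_h$ has only negative frequencies, $\partial_sW_h=-i\Lambda W_h$. Using the inner product and norm of $L^2(\mathbb T)$, we obtain from (3.3)
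$$\frac12\frac{d}{d\rho}(BW_h,\Lambda W_h)\ge\delta\|\Lambda W_h\|^2-C\|G_h\|\,\|\Lambda W_h\|\ge-C\|G_h\|^2.$$
Integrate over $(0,\rho_0)$ and let $h\to0$. This gives $\|\mathcal SW(0)\|_{1/2}\le C$.

Finally, consider the functional $L(\zeta_1,\zeta_2)=i\,n\cdot\zeta_1+Mn\cdot\zeta_2$. Its coefficients are Lipschitz on $I$, and we extend them to Lipschitz functions on $\mathbb T$. Because $\overline M=M^\top$, it vanishes on $\mathcal E_-$. Hence
$$\chi(Mn\cdot\tau+i\,n\cdot u')=LW(0).$$
The identity $\mathcal S(LW(0))=L\mathcal SW(0)+[\mathcal S,L]W(0)$ and Lemma 2.2 give the required estimate. □

## 4 Existence and regularity of solutions for the auxiliary problem and approximation algorithm

Assume (3.2) throughout this section. We first choose a locally Lipschitz function $c:\Gamma\to\mathbb R$ such that

$$\bar\mu|\beta-c\gamma|<\alpha,\qquad\text{and near each point either }c\ge0\text{ or }c\le0. \tag{4.1}$$

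The first condition is open and convex in $c$. Thus (3.2) and a partition of unity provide a locally Lipschitz function $c_0$ satisfying it. Both conditions then hold for
$$c=\operatorname{sgn}(c_0)(|c_0|-\delta_0)^+,\qquad\delta_0=\frac{\alpha-\bar\mu|\beta-c_0\gamma|}{1+\bar\mu|\gamma|}.$$
Put $d=(\beta-c\gamma)/\alpha$, so that $\bar\mu|d|<1$.

Call a pair $(\varepsilon,\psi)$ *admissible* if
$$0<\varepsilon\le1,\qquad\psi\in C_c^1(\Gamma),\qquad0\le\psi\le1,\qquad4\varepsilon\|(\psi c/\alpha)'\|_{L^\infty}\le1.$$
For such a pair, define three nondecreasing Lipschitz functions on $\mathbb R$:
$$\lambda(w)=\min\{1,w^+/\varepsilon\},\qquad\theta(w)=\int_0^w\lambda,\qquad\phi(w)=(w-\varepsilon)^+/\varepsilon.$$
To $u\in V$ associate the boundary functions

$$w=(u-z)_n,\qquad\xi=\frac{\mu\,(u-z)_T}{\sqrt{|(u-z)_T|^2+\varepsilon^2}},\qquad p=\frac{\phi(w)}{1+\psi d\cdot\xi},\qquad q=p\xi. \tag{4.2}$$

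Observe that $\phi(w)\le2p$ and that $\lambda(w)=1$ wherever $p\ne0$. Set
$$b_\varepsilon(u,v)=\int_\Gamma(pn+q)\cdot v+\Big\langle(\theta(w))',\frac{\psi c}{\alpha}v_n\Big\rangle,$$
where the bracket is the pairing of $H^{-1/2}$ with $H^{1/2}$. The *auxiliary problem* is to find $u\in V$ such that

$$a(u,v)+b_\varepsilon(u,v)=\ell(v),\quad\forall v\in V. \tag{4.3}$$

**Theorem 4.1** *For every admissible pair, problem (4.3) has a solution. All its solutions satisfy*

$$\|u\|_{H^1}^2+\frac1\varepsilon\int_\Gamma(w^+)^2\le C, \tag{4.4}$$

*with $C$ independent of the pair.*

*Proof* Let $\Theta(w)=\int_0^w\omega\lambda(\omega)\,d\omega$, so that $0\le\Theta(w)\le(w^+)^2/2$. Integration by parts and density, as in Lemma 2.1, give
$$\Big\langle(\theta(w))',\frac{\psi c}\alpha w\Big\rangle=-\int_\Gamma\Big(\frac{\psi c}\alpha\Big)'\Theta(w)\ge-\frac1{8\varepsilon}\int_\Gamma(w^+)^2.$$
Moreover,
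$$pw\ge\frac12\phi(w)w\ge\frac{(w^+)^2}{4\varepsilon}-\frac\varepsilon4.$$
Consequently, for every $u\in V$,

$$b_\varepsilon(u,u-z)\ge\int_\Gamma q\cdot(u-z)+\frac1{8\varepsilon}\int_\Gamma(w^+)^2-\frac{\varepsilon|\Gamma|}4. \tag{4.5}$$

Since $q\cdot(u-z)\ge0$, testing (4.3) with $u-z$ proves (4.4).

For fixed $v$, the map $u\mapsto b_\varepsilon(u,v)$ is weakly sequentially continuous. Indeed, the trace is compact into $L^2(\Gamma)$, the functions $p,q\in L^2(\Gamma)$ depend continuously on the trace, and $w\mapsto\theta(w)$ is weakly sequentially continuous on $H^{1/2}$.

Choose increasing finite-dimensional subspaces $V_l$ with dense union in $V$. By (4.5), the quantity $a(u,u-z)+b_\varepsilon(u,u-z)-\ell(u-z)$ is positive when $\|u-z\|_{H^1}$ is large. Brouwer's theorem therefore gives a bounded sequence $u_l\in z+V_l$ satisfying (4.3) for all $v\in V_l$. The limit of any weakly convergent subsequence solves (4.3). □

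The next estimate is the heart of the paper.

**Theorem 4.2** *For every $x_0\in\Gamma$ there are open arcs $I_0\Subset I\Subset\Gamma$ containing $x_0$, and constants $r>1$ and $C$, such that*
$$\|p\|_{L^r(I_0)}\le C$$
*for every admissible pair with $\psi=1$ on $I$ and every solution of (4.3).*

*Proof* **Step 1: choice of the arc.** Start with an arc $I$ given by Theorem 3.1. By (4.1), we may assume that $\nu c\ge0$ on $I$ for a fixed $\nu\in\{-1,1\}$. With
$$K=\sup_I\frac{\bar\mu|\gamma|}{1-\bar\mu|d|},$$
we have $|\gamma\cdot q|\le K\phi(w)$ on $I$. Define $k>0$ by
$$\frac1k=|c(x_0)|+\frac{\alpha(x_0)}{2K+2}.$$
After shrinking $I$,

$$k|c|<1,\qquad K(1-k|c|)\le k\alpha\quad\text{on }\bar I. \tag{4.6}$$

Put
$$C_0=1+\frac{1+k^2}{2}\operatorname*{ess\,sup}_I\frac{|c'|}{(1-k|c|)^2}.$$
Functions supported in $I$ satisfy $\|v\|_{L^2}^2\le|I|^{1/2}\|v\|_{L^4}^2$. We can therefore shrink $I$ again so that

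$$C_0\|v\|_{L^2}^2\le\tfrac12\|v\|_{1/2}^2\quad\text{whenever }\operatorname{supp}v\subset I. \tag{4.7}$$

Fix $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on an open arc $I_0\ni x_0$. None of these choices depends on $(\varepsilon,\psi)$.

Let $u$ solve (4.3), with $\psi=1$ on $I$. Then $-\operatorname{div}\sigma(u)=f$, and the reaction on $I$ is
$$\tau=\Big(p+\frac c\alpha(\theta(w))'\Big)n+q.$$
Define $X=\chi(Mn\cdot\tau+iw')$. Since $\beta=\alpha d+c\gamma$ and $p+d\cdot q=\phi(w)$,

$$X=\chi\Big(\alpha\phi(w)+c\big((\theta(w))'+\gamma\cdot q\big)+i(w'+\gamma\cdot q)\Big). \tag{4.8}$$

The difference $w'-n\cdot u'=n'\cdot u-z_n'$ is bounded in $H^{1/2}_{\rm loc}$ by (a1), (a3) and (4.4). Hence Theorem 3.1 and the trace theorems give

$$\|\mathcal SX\|_{1/2}+\|X\|_{H^{-1/2}}\le C, \tag{4.9}$$

uniformly in the pair and the solution.

**Step 2: $w\in H^1_{\rm loc}(I)$.** Constants in this step may depend on $\varepsilon$. Put $\Phi=\chi(c\theta(w)+iw)$. By (4.8), $\Phi'-X\in L^2$, and so $\mathcal S\Phi\in H^1$.

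Write $\delta_hv=v(\cdot+h)-v$. For small $h$, we have $\delta_h(\theta(w))=\lambda_h\delta_hw$ with a measurable function $0\le\lambda_h\le1$. Let
$$G_h=(c\lambda_h+i)\chi\,\delta_hw,\qquad F_h=\delta_h\Phi-\mathcal S\delta_h\Phi.$$
Then $\|G_h-F_h\|_{L^2}\le C|h|$. The function $F_h$ has only strictly positive frequencies, so $\int F_h^2=0$.

Because $c$ is bounded and has one sign on $I$, the numbers $c\lambda_h+i$ lie in a fixed sector of opening less than $\pi/2$. The values of $G_h^2$ therefore lie in a fixed sector of opening less than $\pi$. It follows that
$$\|G_h\|_{L^2}^2\le C\Big|\int G_h^2\Big|=C\Big|\int(G_h^2-F_h^2)\Big|\le C|h|\big(\|G_h\|_{L^2}+|h|\big).$$
Thus $\|\chi\delta_hw\|_{L^2}\le C|h|$. The argument applies to every cutoff supported in $I$, which proves the claim.

**Step 3: $X\in H^{1/2}$.** From now on, write $\lambda$ and $\phi$ for the functions $\lambda(w)$ and $\phi(w)$ on $I$. Both belong to $H^1_{\rm loc}(I)$.We have $(\theta(w))'=\lambda w'$ and $q=\lambda q$. Thus (4.8) becomes $X=P+iU$, where the real functions $P,U\in L^2$ satisfy

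$$U=\chi(w'+\gamma\cdot q),\qquad P=\chi\alpha\phi+c\lambda U. \tag{4.10}$$

Choose a real $g\in H^1(\mathbb T)$ equal to $c\lambda$ on $\operatorname{supp}\chi$. By (4.9), $\mathcal S((g+i)U)\in H^{1/2}$. Put
$$\vartheta=\arg(g+i)\in(0,\pi),\qquad Z=\exp(\mathcal H\vartheta-i\vartheta).$$
Then $Z\in H^1$ and $\mathcal SZ=0$, while $Z(g+i)$ is a strictly positive function in $H^1$. Consequently
$$\mathcal S\big(Z(g+i)U\big)=\mathcal S\big(Z\,\mathcal S((g+i)U)\big)\in H^{1/2}.$$
Since $Z(g+i)U$ is real, it belongs to $H^{1/2}$. Hence $U$ and $P$ belong to $H^{1/2}$.

**Step 4: a uniform one-sided estimate.** All constants are now independent of the pair and the solution. Define
$$y=\nu U-kP.$$
We prove that

$$\|y^+\|_{1/2}\le C. \tag{4.11}$$

By (4.10), (4.6) and the fact that $\lambda=1$ wherever $q\ne0$,
$$y=(1-k|c|\lambda)\nu U-k\chi\alpha\phi\le(1-k|c|\lambda)\chi\,\nu w'.$$
Thus $\nu w'>0$ almost everywhere on $\{y>0\}$. Since $\phi$ and $\lambda$ are nondecreasing functions of $w$, their arc length derivatives satisfy

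$$\nu\phi'\ge0,\qquad\nu\lambda'\ge0\quad\text{almost everywhere on }\{y>0\}. \tag{4.12}$$

Substitute $\nu U=y+kP$ in (4.10), and use $\lambda=1$ wherever $\phi\ne0$. This gives

$$P=\varrho\phi+\kappa y,\qquad\varrho=\frac{\chi\alpha}{1-k|c|},\qquad\kappa=\frac{|c|\lambda}{1-k|c|\lambda}. \tag{4.13}$$

Here $\varrho\ge0$ is a fixed Lipschitz function. By (4.12), almost everywhere on $\{y>0\}$,
$$\nu\kappa'=\frac{\nu(|c|\lambda)'}{(1-k|c|\lambda)^2}\ge-\frac{|c'|}{(1-k|c|)^2}.$$
Extend $\kappa$ from a neighbourhood of $\operatorname{supp}\chi$ to a function in $H^1(\mathbb T)$. Lemma 2.1 and (4.12) yield

$$\begin{aligned}-\nu(1+k^2)\langle P',y^+\rangle&=-\nu(1+k^2)\int\Big((\varrho\phi)'y^++\tfrac12\kappa'(y^+)^2\Big)\\&\le C\int\phi\,y^++(C_0-1)\|y^+\|_{L^2}^2.\end{aligned} \tag{4.14}$$

To bound the remaining integral, choose $v\in V$ with trace $y^+n$, extended by zero outside $I$, and with $\|v\|_{H^1}\le C\|y^+\|_{1/2}$. Test (4.3) with $v$. Since $\theta$ has Lipschitz constant one, (4.4) gives

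$$\int\phi\,y^+\le2\int py^+=2\Big(\ell(v)-a(u,v)-\big\langle(\theta(w))',cy^+/\alpha\big\rangle\Big)\le C\|y^+\|_{1/2}. \tag{4.15}$$

We next bound the left side of (4.14) from below. The real function $E=U-\mathcal HP$ satisfies $i\mathcal SE=\mathcal SX$ and has the same mean as $U$. Hence $\|E\|_{1/2}\le C$ by (4.9). From $y-\nu E=(\nu\mathcal H-k)P$ we obtain
$$-\nu(1+k^2)P'=(\Lambda+\nu k\,\partial_s)(y-\nu E).$$
Pair this identity with $y^+$. Lemma 2.1, with $\kappa=1$ for the derivative term, gives

$$-\nu(1+k^2)\langle P',y^+\rangle\ge[y^+]^2-C\|y^+\|_{1/2}. \tag{4.16}$$

Combining (4.14)–(4.16), we arrive at
$$\|y^+\|_{1/2}^2\le C\|y^+\|_{1/2}+C_0\|y^+\|_{L^2}^2.$$
By (4.7), the last term can be absorbed. This proves (4.11).

**Step 5: the sector estimate.** Use $P=\operatorname{Re}X$ and $y=\nu\operatorname{Im}X-k\operatorname{Re}X$ as real linear coordinates on $\mathbb C$. With $\kappa_0=\sup_I|c|/(1-k|c|)$, the set
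$$\Sigma=\{y\le0,\ P\ge\kappa_0y\}$$
is the intersection of two half-planes with distinct boundary lines through the origin. It is therefore a sector of opening less than $\pi$.

By (4.13), $P\ge\kappa_0\min\{y,0\}$. Hence the point with coordinates $(P,\min\{y,0\})$ belongs to $\Sigma$, and
$$\operatorname{dist}(X,\Sigma)\le y^+.$$
Lemma 2.3, (4.9) and (4.11) now give $\|X\|_{L^r}\le C$ for a fixed $r>1$. By (4.10), $\chi\alpha\phi$ is bounded in $L^r$. Finally, $p\le\phi/(1-\bar\mu|d|)\le C\phi$ on $I$. This completes the proof. □

**Remark 4.1** The purpose of the derivative term in (4.3) is visible in (4.10). With an ordinary penalty, $X$ would equal $\chi(\alpha p+(\beta+i\gamma)\cdot q+iw')$. If $\mu|\beta|>\alpha$, the constraint $|q|\le\mu p$ places no restriction on this complex number. In (4.10), the friction force has been eliminated from the relation between its real and imaginary parts.

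Theorem 4.1 makes the following scheme well defined.

**Algorithm 4.1** Choose admissible pairs $(\varepsilon_j,\psi_j)$ such that $\varepsilon_j\to0$ and, on each compact subset of $\Gamma$, $\psi_j=1$ for all large $j$. For each $j$, let $u_j$ be any solution of (4.3), and define $w_j,p_j,q_j$ by (4.2).

## 5 Convergence of Algorithm 4.1 and existence of solutions for problem (2.1)–(2.2)

We now pass to the limit in the auxiliary problems.

**Theorem 5.1** *Let $m\in\{2,3\}$, and assume (a1)–(a4) and (3.2). Every subsequence generated by Algorithm 4.1 has a further subsequence along which*
$$u_j\to u\ \text{ strongly in }V,\qquad(p_j,q_j)\rightharpoonup(p,q)\ \text{ weakly in }L^1_{\rm loc}(\Gamma),$$
*where $(u,p,q)$ solves (2.1)–(2.2). For every compact $\Gamma_0\subset\Gamma$ there is $r>1$ such that $p,q\in L^r(\Gamma_0)$.*

*Proof* By (4.4), we may assume that $u_j\rightharpoonup u$ in $V$. The traces then converge strongly in every Lebesgue space with finite exponent.

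By Theorem 4.2 and $|q_j|\le\mu p_j$, the sequences $p_j,q_j$ are bounded in $L^r(\Gamma_0)$ for each compact $\Gamma_0\subset\Gamma$, with some $r=r(\Gamma_0)>1$. After a diagonal extraction, they converge weakly in these spaces to $p,q$. We may therefore pass to the limit locally in their products with the traces of $u_j$, and with $|(u_j-z)_T|$.

Weak convergence preserves the relations $p\ge0$, $q\cdot n=0$ and $|q|\le\mu p$. By (4.4), $w_j^+\to0$ in $L^2$, so $u_n\le z_n$. Since $p_jw_j\ge0$, we also have $p(u_n-z_n)\ge0$, and hence this product vanishes. Moreover, (4.2) gives
$$q_j\cdot(u_j-z)_T\ge\mu p_j\big(|(u_j-z)_T|-\varepsilon_j\big).$$
Thus $q\cdot(u-z)_T\ge\mu p|(u-z)_T|$, and equality holds because $|q|\le\mu p$. This proves (2.2).

Let $V_0$ consist of the functions in $V$ that vanish near the finitely many endpoints of $\Gamma$. This space is dense in $V$, because points in the plane have zero $H^1$-capacity. The functions $\theta_j(w_j)$ are bounded in $H^{1/2}$ and lie between $0$ and $w_j^+$. They therefore converge weakly to zero in $H^{1/2}$. For $v\in V_0$, we have $\psi_jv_n=v_n$ on $\Gamma$ for large $j$. Passing to the limit in (4.3) proves (2.1) for $v\in V_0$.

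Extend $n$ to a Lipschitz field on $\overline\Omega$. For $v\in V_0$, the function $|v|n$ also belongs to $V_0$. Using it in (2.1) gives
$$\int_\Gamma p|v|\le C\|v\|_{H^1}.$$
By density and Fatou's lemma, this holds for every $v\in V$. Since $|q|\le\bar\mu p$, the boundary integral in (2.1) converges absolutely and is continuous on $V$. Hence (2.1) holds for all $v\in V$.

It remains to prove strong convergence. By (4.3), (4.5) and $q_j\cdot(u_j-z)\ge0$, for every compact $\Gamma_0\subset\Gamma$,
$$a(u_j,u_j-z)\le\ell(u_j-z)-\int_{\Gamma_0}q_j\cdot(u_j-z)+\frac{\varepsilon_j|\Gamma|}4.$$
Let $j\to\infty$, and then let $\Gamma_0$ increase to $\Gamma$. By (2.1) and (2.2),
$$\limsup_{j\to\infty}a(u_j,u_j-z)\le\ell(u-z)-\int_\Gamma q\cdot(u-z)=a(u,u-z).$$
Weak convergence and the coercivity of $a$ now imply $u_j\to u$ in $V$. □

**Theorem 5.2** *Let $m=2$ and assume (a1)–(a4). Then, for every value of $\bar\mu$, problem (2.1)–(2.2), and hence inequality (2.3), has a solution. All conclusions of Theorem 5.1 hold.*

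*The same is true for $m=3$ if, at every point of $\Gamma$, the tensor $\mathcal C$ does not couple the strains $e_{11},e_{12},e_{22}$ with $e_{13},e_{23}$.*

*Proof* Let $m=2$. Then $\beta$ and $\gamma$ are multiples of $t$. In the basis $(t,n)$, the Hermitian matrix $M$ has real diagonal entries and an off-diagonal entry $(\beta+i\gamma)\cdot t$. Lemma 3.1(b) therefore gives $\gamma\ne0$. Consequently $\min_c|\beta-c\gamma|=0$, and (3.2) holds for every $\bar\mu$.

In the stated case with $m=3$, the matrices $Q,R,T$, and hence $M$, are block diagonal. The upper $2\times2$ block of $M$ is the matrix of the corresponding plane problem. Again $\beta$ and $\gamma$ are multiples of $t$ with $\gamma\ne0$. In both cases Theorem 5.1 applies. □

**Remark 5.1** Under (a1)–(a4), Theorem 5.2 removes the smallness conditions of [4, 7, 10] in the plane, and the critical coefficient of [1] for anisotropic materials. It does not contradict the nonexistence example in [1]. That example prescribes the direction of sliding, whereas our energy bound (4.4) uses the fact that friction opposes the actual slip $(u-z)_T$. Theorem 5.1 is stated for subsequences because solutions need not be unique when friction is large [6].
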